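\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\br}{br}
\DeclareMathOperator{\odds}{odds}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Asymmetric Rationality:\\ Short Proofs by Imitation and Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Miao study a receiver with $m$ memory states who learns from a biased, informed sender with the power to stop the evidence. Their main theorems show that parsimonious protocols suffice and determine the receiver's optimal payoff. We give short, self-contained proofs of both, at full strength. Parsimony follows from one incentive constraint: the low type of the sender can imitate the high type. The payoff bound follows by substituting one signal distribution for the other in one memory state at a time. The equality case of this substitution shows that the bound is not attained when learning is valuable and $m\geq4$. It also leads to their theorems on indecision and polarization, and to the exact limiting probability of disagreement.
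\end{abstract}

\section{Introduction}

A decision-maker with little memory often depends for evidence on someone better informed, who wants a particular decision and can choose when the evidence stops. Two questions arise. Can the decision-maker gain by letting the timing of the stop reveal what the other party knows? And how much is each state of his memory worth?

\citet{LM} answer both questions by adding a strategic sender to the finite-memory learning problem of \citet{HC}.\footnote{\citet{Wilson} develops the behavioral implications of finite memory with non-strategic information, and \citet{BOS} survey the statistical literature. \citet{MP} study a different strategic problem, in which an adversary selects the distribution of each sample.} Their Theorem~1 says that the receiver may restrict himself to \emph{parsimonious} protocols, which have two absorbing states and take the sender's preferred action in one of them and nowhere else. Their Theorem~2 computes the optimal payoff and shows that, with four or more states, it is not attained if learning is valuable. The purpose of this paper is to prove these two theorems more simply.

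The proofs of Liu and Miao are the only earlier ones we know. For Theorem~1, they pass through nine lemmas and two iterative procedures. The first procedure simplifies the recurrent classes. The second solves a succession of linear programs to remove the states in which the two types of the sender behave differently. We use a single transformation: the receiver imposes the high type's stopping rule on both types. The high type is unaffected. The low type could have used that rule already, so she cannot gain, and her loss is the receiver's gain. We never need to know her best response. Reasoning from the ability of undeserving types to copy deserving ones is familiar in persuasion with evidence, as in \citet{GR}. We retain from Liu and Miao the device of replacing a terminal state by a lottery over two absorbing states.

For Theorem~2, Liu and Miao turn the protocol into a recurrent chain by a construction of \citet{Hellman}. They then invoke the Hellman--Cover bound on stationary likelihood ratios together with its equality conditions, and treat random initial states by a separate convexity argument. We need none of these steps. We change the signal distribution in one memory state at a time and bound the effect on the odds of the final decision. Changing a Markov chain row by row is a known technique in perturbation theory; \citet[Theorem~3.4]{BL} apply it to hitting probabilities.\footnote{See also \citet{OC} for relative perturbation bounds on stationary distributions. Theorem numbers for Betz and Le Roux refer to the arXiv version.} What makes it useful here is its equality case: a memory state has its full effect only if it is certain to be visited. The remaining ingredients, a one-variable maximization and a birth--death protocol that approaches the bound, follow Liu and Miao and, before them, Hellman and Cover.

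The same equality case gives short proofs of the two behavioral theorems of \citet{LM}, and it sharpens the second. They show that two receivers who see the same signals disagree with probability bounded away from zero. We show that, in the limit, they disagree exactly as often as if their signals were independent. Our theorems are numbered as theirs are. The proofs use only textbook facts about finite Markov chains and bounded martingales.

\section{Model}

\subsection{Basic Setup}

We use the model of \citet{LM} without change. The state of nature is $\theta\in\{H,L\}$, and $H$ has prior probability $p\in(0,1)$. The sender (she) knows $\theta$, which we also call her type. The receiver (he) eventually chooses action $H$ or $L$. He earns $1$ if his action equals $\theta$, she earns $1$ if it equals $H$, and all other payoffs are $0$. Given $\theta$, the signals $s_0,s_1,\dots$ are independent draws from $\pi^\theta$, where $\pi^H\neq\pi^L$ have full support on a finite set $S$.

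The receiver commits to a \textbf{protocol} $\Pi=(f,g,a)$ on $M=\{1,\dots,m\}$, with $m\geq2$. His first memory state $m_0$ has distribution $g$. Signal $s$ moves him from $i$ to $j$ with probability $f(i,s)(j)$. State $i$ is \emph{absorbing} if no signal can move him out of it. The sender sees the protocol and the current memory state, and stops in state $i$ with probability $\sigma(i,\theta)$. Play ends when she stops or an absorbing state is reached. If it ends in $i$, action $H$ is taken with probability $a(i)$. Endless play pays both players $0$, and neither discounts.

Write $\PP^\theta$ for the law of the process when the sender never stops, and $\PP^\theta_i$ when in addition $m_0=i$. By full support, the possible transitions are the same for both values of $\theta$. Hence the recurrent classes do not depend on $\theta$, and neither does the property that a given set is reached with positive probability, or with probability one.

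\subsection{Expected Payoffs}

Let $z^\theta$ be the supremum, over type $\theta$'s strategies, of the probability of action $H$. The two types choose separately, so $\sigma$ belongs to the set $\br(\Pi)$ of best responses exactly when it attains both $z^H$ and $z^L$. The receiver's expected payoff therefore satisfies
\begin{equation}\label{eq:payoff}
U^R(\Pi,\sigma)\leq p\,z^H+(1-p)(1-z^L)\qquad\text{for all }\sigma\in\br(\Pi),
\end{equation}
with equality if play ends almost surely. His optimal payoff with $m$ states is
\[
V_m:=\sup_\Pi\ \sup_{\sigma\in\br(\Pi)}U^R(\Pi,\sigma).
\]

\section{Examples}

Two small protocols display the two ideas. Let $p=\frac12$, $S=\{h,l\}$, and $\pi^H(h)=\pi^L(l)=q\in(\frac12,1)$.

First take three states. The protocol starts in $2$, where $a(2)=\frac12$. Signal $h$ leads to an absorbing state with action $H$, and signal $l$ to one with action $L$. Type $H$ continues and obtains $q$, while type $L$ stops and obtains $\frac12$. The types separate, but only because type $L$ has found something better than the $1-q$ she would obtain by imitation. Forcing her to imitate raises the receiver's payoff from $\frac12(q+\frac12)$ to $q$.

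Next take four states in a line, with $1$ and $4$ absorbing and initial state $2$. Signal $h$ moves the protocol up and $l$ moves it down, except that a move into an absorbing state is carried out only with probability $\epsilon>0$. Imagine that $h$ has probability $u$ in state $2$ and probability $w$ in state $3$. The odds of ending in $4$ rather than $1$ are
\[
\frac{u}{1-u}\cdot\frac{w}{1-w+\epsilon w}.
\]
Raising $u$ from $1-q$ to $q$ multiplies the odds by $q^2/(1-q)^2$. Raising $w$ in the same way multiplies them by strictly less. The difference is that state $2$ is always visited, whereas state $3$ may be missed.

\section{Structure of Optimal Protocols}

\begin{definition}
A protocol is \textbf{parsimonious} if, after relabeling, states $1$ and $m$ are absorbing, the others are transient, $a(m)=1$, and $a(i)=0$ for all $i\neq m$.
\end{definition}

For such a protocol, let $\mu^\theta=\mu^\theta(\Pi)$ be the $\PP^\theta$-probability of absorption in $m$. Play ends almost surely whatever the sender does. She is paid only in state $m$, so never stopping is optimal and $z^\theta=\mu^\theta$. By \eqref{eq:payoff}, all her best responses give the receiver the same payoff,
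\begin{equation}\label{eq:pars}
U^R(\Pi)=p\,\mu^H+(1-p)(1-\mu^L).
\end{equation}

For general protocols we use one standard fact about optimal stopping \citep[see][Chapter~III]{DY}. Its proof, like all others, is in the appendix.

\begin{lemma}\label{lem:stop}
For each protocol and each $\theta$, there is a set $A\subseteq M$ such that stopping on first entry into $A$ is optimal for type $\theta$, and $A$ is reached almost surely from every memory state under both states of nature. In particular, $\br(\Pi)\neq\emptyset$.
\end{lemma}

\begin{theorem}[Liu and Miao]\label{thm:pars}
For every protocol $\Pi$ with $m$ states, some parsimonious protocol $\Pi'$ with at most $m$ states satisfies $\sup_{\sigma\in\br(\Pi)}U^R(\Pi,\sigma)\leq U^R(\Pi')$.
\end{theorem}

The protocol $\Pi'$ runs $\Pi$ until type $H$ would stop and then draws the final decision. It discards her stopping states, and this makes room for the two absorbing states.

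A smaller parsimonious protocol can be padded to exactly $m$ states with unreachable states that lead to $1$. Theorem~\ref{thm:pars} and \eqref{eq:pars} therefore show that the sender's tie-breaking is irrelevant.

\begin{corollary}\label{cor:pars}
$V_m=\sup_\Pi\inf_{\sigma\in\br(\Pi)}U^R(\Pi,\sigma)=\sup_{\Pi\text{ parsimonious}}U^R(\Pi)$.
\end{corollary}

\section{Payoff Characterization}

Let $\ell(s)=\pi^H(s)/\pi^L(s)$. Denote its maximum by $\bar\ell$, attained at a signal $h$, and its minimum by $\underline\ell$, attained at a signal $l$. Set
\[
\gamma=\bar\ell/\underline\ell>1,\qquad \Gamma=\gamma^{m-2},\qquad
\bar p=\max\{p,1-p\},\qquad \underline p=1-\bar p,\qquad \kappa=\bar p/\underline p,
\]
and write $\odds(x)=x/(1-x)$.

A \textbf{hybrid} of a parsimonious protocol assigns either $\pi^L$ or $\pi^H$ to each transient state, and draws every signal from the distribution assigned to the current state. All hybrids have the same possible transitions.

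\begin{lemma}\label{lem:one}
Take a parsimonious protocol in which both absorbing states are reached with positive probability. Consider two hybrids that differ only in the transient state $i$, where the first uses $\pi^L$ and the second uses $\pi^H$. Their probabilities $\mu$ and $\mu'$ of absorption in $m$ satisfy
\[
\odds(\mu')\leq\gamma\odds(\mu),
\]
with equality only if $i$ is visited almost surely.
\end{lemma}

\begin{theorem}[Liu and Miao]\label{thm:value}
Let $m\geq2$.

\textup{(i)} If $\Gamma\leq\kappa$, then $V_m=\bar p$. If $\Gamma>\kappa$, then
\begin{equation}\label{eq:value}
V_m=\bar p+\underline p\,\frac{(\sqrt\Gamma-\sqrt\kappa)^2}{\Gamma-1}.
\end{equation}

\textup{(ii)} If $\Gamma>\kappa$ and $m\geq4$, then $U^R(\Pi,\sigma)<V_m$ for every protocol $\Pi$ with $m$ states and every $\sigma\in\br(\Pi)$.
\end{theorem}

It takes $m-2$ substitutions to pass from $\PP^L$ to $\PP^H$, so $\odds(\mu^H)\leq\Gamma\odds(\mu^L)$. When $\Gamma>\kappa$, the best pair consistent with this bound is
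\begin{equation}\label{eq:star}
\mu^H_*=\frac{\Gamma-\sqrt{\Gamma(1-p)/p}}{\Gamma-1},\qquad
\mu^L_*=\frac{\sqrt{\Gamma p/(1-p)}-1}{\Gamma-1}.
\end{equation}
A protocol attaining it would be certain to visit every transient state from every other. With two or more transient states, it could never be absorbed.

\section{Implications for Belief Updating and Behavior}\label{sec:behavior}

The proofs of Theorems~\ref{thm:pars} and~\ref{thm:value} do not rely on this section. Throughout it, assume $\Gamma>\kappa$ and $m\geq4$, and let $\Pi^n=(f^n,g^n,a^n)$ be any parsimonious $m$-state protocols with $U^R(\Pi^n)\to V_m$. Limits are taken as $n\to\infty$, and we usually suppress $n$. Let $\tau$ be the absorption time and let $\chi^\theta_i=\PP^\theta_i(m_\tau=m)$. The limiting form of the equality case in Lemma~\ref{lem:one} says that such protocols forget where they started.

\begin{lemma}\label{lem:forget}
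For each $\theta$ and all transient states $i$ and $j$, the probability of visiting $i$ tends to $1$ under both $\PP^\theta$ and $\PP^\theta_j$. Moreover, $\mu^\theta\to\mu^\theta_*$ and $\chi^\theta_i\to\mu^\theta_*$.
\end{lemma}

\subsection{Indecision}

Let $N^\theta_i$ be the expected number of visits to the transient state $i$ under $\PP^\theta$. It is finite, and it is positive for large $n$ by Lemma~\ref{lem:forget}. Put $r_i=N^H_i/N^L_i$, and label the transient states so that $r_2\leq\dots\leq r_{m-1}$.\footnote{This is the labeling of Liu and Miao. They use the stationary distribution $\nu^\theta$ of the chain restarted upon absorption, and $\nu^\theta_i=N^\theta_i/\sum_jN^\theta_j$.}

\begin{theorem}[Liu and Miao]\label{thm:indecision}
\textup{(i)} For each $\theta$,
\begin{align*}
\PP^\theta\bigl(\tau>0,\ m_{\tau-1}=2,\ \ell(s_{\tau-1})=\underline\ell\ \big|\ m_\tau=1\bigr)&\to1,\\
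\PP^\theta\bigl(\tau>0,\ m_{\tau-1}=m-1,\ \ell(s_{\tau-1})=\bar\ell\ \big|\ m_\tau=m\bigr)&\to1.
\end{align*}

\textup{(ii)} $f^n(i,s)(\{1,m\})\to0$ for every transient state $i$ and every signal $s$.
\end{theorem}

Decisions are thus triggered by extreme signals in extreme states, and even there only rarely.

\subsection{Polarization}

Run two copies of $\Pi^n$ on a single signal sequence drawn under $\theta$, with independent initial draws and independent transition randomization. Let $\lambda^\theta(\Pi^n)$ be the probability that they end in different absorbing states.

\begin{theorem}\label{thm:polar}
For each $\theta$, $\ \lambda^\theta(\Pi^n)\to2\mu^\theta_*(1-\mu^\theta_*)>0$.
\end{theorem}

Liu and Miao prove that the lower limit is positive. The exact limit shows that, given $\theta$, sharing all the evidence produces no correlation between the two decisions in the limit.

\section{Discussion of Assumptions}

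\textbf{The Sender's Strategies.} Stationarity is not needed. If the sender may also condition on past signals and memory states, define $v$ in Appendix~\ref{app:stop} as the supremum over these strategies. The inequality $v\leq\max\{a,Qv\}$ still follows by conditioning on the first period, and the rest of the argument is unchanged.

\medskip\noindent
\textbf{The Number of Types.} The proof of Theorem~\ref{thm:pars} depends on there being just one type for whom the receiver wants action $H$. It works equally well with several low types, each with her own full-support signal distribution, because each of them can imitate the high type.

\appendix
\bigskip
\begin{center}\Large\textbf{Appendix: Proofs}\end{center}

\section{Proof of Lemma~\ref{lem:stop}}\label{app:stop}

Let $v(i)$ be the supremum of type $\theta$'s payoffs when play starts in $i$, and let $Q$ be the transition matrix under $\theta$. Then $v\geq a$. Put $A=\{i:v(i)=a(i)\}$.

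A recurrent class cannot be left, so a state that maximizes $a$ within the class belongs to $A$. Thus $A$ meets every recurrent class, and in particular contains every absorbing state. The time $T$ of first entry into $A$ is therefore almost surely finite, from any start and under either state of nature.

In a state $i\notin A$, stopping yields $a(i)$ and continuing yields at most $(Qv)(i)$. Hence $v(i)\leq\max\{a(i),(Qv)(i)\}$, and since $v(i)>a(i)$, we have $v(i)\leq(Qv)(i)$. So $v(m_{t\wedge T})$ is a bounded submartingale, and
\[
v(i)\leq\EE^\theta_i\,v(m_T)=\EE^\theta_i\,a(m_T)\qquad\text{for every }i.
\]
Stopping at $T$ is therefore optimal. \qed

\section{Proof of Theorem~\ref{thm:pars}}

Let $A$ be type $H$'s stopping set from Lemma~\ref{lem:stop}, let $T$ be the time of first entry into $A$, and put $x^\theta=\EE^\theta a(m_T)$. Then $z^H=x^H$. Type $L$ can also stop at $T$, so $z^L\geq x^L$. By \eqref{eq:payoff},
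\begin{equation}\label{eq:imitate}
U^R(\Pi,\sigma)\leq p\,x^H+(1-p)(1-x^L)\qquad\text{for all }\sigma\in\br(\Pi).
\end{equation}

If $|A|=1$, then $x^H=x^L$, so the right side is at most $\max\{p,1-p\}$. A two-state parsimonious protocol earns this amount by starting in the appropriate absorbing state.

If $|A|\geq2$, delete $A$ and add two absorbing states, one with action $H$ and one with action $L$. Whenever $\Pi$ would start in or move to a state $i\in A$, go instead to the first of these with probability $a(i)$, and to the second otherwise. Prescribe $L$ on $M\setminus A$. The new protocol $\Pi'$ has $m-|A|+2\leq m$ states. It is parsimonious because $T$ is almost surely finite from every start, and $\mu^\theta(\Pi')=x^\theta$ by construction. By \eqref{eq:pars}, $U^R(\Pi')$ equals the right side of \eqref{eq:imitate}. \qed

\section{Proof of Theorem~\ref{thm:value}}

\subsection{Proof of Lemma~\ref{lem:one}}\label{app:one}

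Let $b$ be the probability of visiting $i$. Let $c$ and $d$ be the probabilities of absorption in $m$ and in $1$, respectively, without visiting $i$. These numbers are common to the two hybrids. Let $\chi$ and $\chi'$ be the two probabilities of absorption in $m$ starting from $i$. By the Markov property,
\begin{equation}\label{eq:split}
\mu=c+b\chi,\qquad \mu'=c+b\chi',\qquad b+c+d=1.
\end{equation}

Let $e_j(s)$ be the probability that, after reading $s$ in state $i$, the chain is absorbed in $j$ without being in $i$ again. This too is common to the two hybrids. Excursions from $i$ are repeated independently until one ends in absorption, so
\[
\chi=\frac{\sum_s\pi^L(s)e_m(s)}{\sum_s\pi^L(s)e_m(s)+\sum_s\pi^L(s)e_1(s)},
\]
and $\chi'$ is given by the same formula with $\pi^H$. Since $\underline\ell\,\pi^L\leq\pi^H\leq\bar\ell\,\pi^L$,
\begin{equation}\label{eq:local}
\chi'(1-\chi)\leq\gamma\,\chi(1-\chi').
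\end{equation}

The rest uses only \eqref{eq:split}, \eqref{eq:local}, and $\mu,\mu'\in(0,1)$. If $\mu'\leq\mu$, the claimed inequality holds strictly. Otherwise $b>0$ and $\chi'>\chi$, and \eqref{eq:local} forces $0<\chi<\chi'<1$. A fraction greater than one decreases when the same positive number is added to its numerator and denominator. Hence
\[
\frac{\odds(\mu')}{\odds(\mu)}
=\frac{c+b\chi'}{c+b\chi}\cdot\frac{d+b(1-\chi)}{d+b(1-\chi')}
\leq\frac{\chi'}{\chi}\cdot\frac{1-\chi}{1-\chi'}\leq\gamma,
\]
and equality requires $c=d=0$, that is, $b=1$. \qed

\subsection{Proof of Part (i)}

\emph{Upper bound.} By Corollary~\ref{cor:pars}, it suffices to consider parsimonious protocols. Applying Lemma~\ref{lem:one} to the $m-2$ transient states in turn gives $\odds(\mu^H)\leq\Gamma\odds(\mu^L)$, or
\begin{equation}\label{eq:region}
\mu^H\leq\phi(\mu^L),\qquad\text{where }\phi(y)=\frac{\Gamma y}{1+(\Gamma-1)y}.
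\end{equation}
This also holds if an absorbing state is unreachable, since then $\mu^H=\mu^L\in\{0,1\}$. Thus $U^R(\Pi)\leq F(\mu^L)$, where $F(y)=p\,\phi(y)+(1-p)(1-y)$. The derivative
\[
F'(y)=\frac{p\,\Gamma}{(1+(\Gamma-1)y)^2}-(1-p)
\]
is nonincreasing on $[0,1]$, and $F'(0)>0>F'(1)$ exactly when $\Gamma>\kappa$.

If $\Gamma\leq\kappa$, then $F$ is monotone and its maximum is $\max\{F(0),F(1)\}=\bar p$, which the receiver earns by deciding at once. If $\Gamma>\kappa$, the unique maximizer is the root $\mu^L_*\in(0,1)$ of $F'$, and $\phi(\mu^L_*)=\mu^H_*\in(0,1)$. So \eqref{eq:star} is the unique maximizer of \eqref{eq:pars} subject to \eqref{eq:region}. Its payoff is $\bigl(\Gamma-2\sqrt{p(1-p)\Gamma}\bigr)/(\Gamma-1)$, which equals the right side of \eqref{eq:value}.

\medskip\noindent
\emph{Lower bound.} Let $\Gamma>\kappa$, so that $m\geq3$. For $k>0$ and small $\epsilon>0$, set $w_1=\epsilon$, $w_{m-1}=k\epsilon$, and $w_i=1$ for $1<i<m-1$. Consider the following parsimonious protocol, started in $2$. In a transient state $i$, signal $h$ leads to $i+1$ with probability $w_i$, signal $l$ leads to $i-1$ with probability $w_{i-1}$, and otherwise the state stays put.

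Fix $\theta$. Let $\chi_i$ be the probability of absorption in $m$ from $i$, and put $\Delta_i=\chi_{i+1}-\chi_i$ and $\rho_\theta=\pi^\theta(l)/\pi^\theta(h)$. Conditioning on one step gives $w_i\Delta_i=\rho_\theta w_{i-1}\Delta_{i-1}$, so $w_i\Delta_i=\rho_\theta^{\,i-1}\epsilon\Delta_1$. As $\epsilon\to0$,
\[
\odds(\mu^\theta)=\frac{\Delta_1}{\Delta_2+\dots+\Delta_{m-1}}
=\Bigl(\epsilon\sum_{i=2}^{m-2}\rho_\theta^{\,i-1}+\frac{\rho_\theta^{\,m-2}}{k}\Bigr)^{-1}
\longrightarrow\frac{k}{\rho_\theta^{\,m-2}}.
\]
Choose $k$ so that the limit under $L$ is $\odds(\mu^L_*)$. Since $\rho_L/\rho_H=\gamma$, the limit under $H$ is $\Gamma\odds(\mu^L_*)=\odds(\mu^H_*)$. The payoffs therefore approach the upper bound. \qed

\subsection{Proof of Part (ii)}

If $V_m$ is attained, then by Theorem~\ref{thm:pars} it is attained by a parsimonious protocol, which we pad to $m$ states. Any such optimal protocol has the absorption probabilities \eqref{eq:star}, so all $m-2$ applications of Lemma~\ref{lem:one} hold with equality. Because all hybrids have the same possible transitions, the protocol visits every transient state almost surely under both $\PP^H$ and $\PP^L$.

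Choose a transient state $i$ from which absorption in one step is possible. Since $i$ is visited almost surely, starting the protocol in $i$ changes neither $\mu^H$ nor $\mu^L$. The protocol started in $i$ is thus also optimal, and so it too visits every transient state almost surely. Yet with positive probability it is absorbed in one step, having visited only one of its $m-2\geq2$ transient states. This is a contradiction. \qed

\section{Proofs for Section~\ref{sec:behavior}}

\subsection{Proof of Lemma~\ref{lem:forget}}

The pairs in $[0,1]^2$ satisfying \eqref{eq:region} form a compact set on which \eqref{eq:pars} has a unique maximizer. Hence $\mu^\theta\to\mu^\theta_*$ for both $\theta$.

Fix $i$ and $\theta$. In passing from $\PP^L$ to $\PP^H$, substitute in state $i$ first if $\theta=L$ and last if $\theta=H$. Use the notation of Appendix~\ref{app:one} for that substitution, so that $b$ is the $\PP^\theta$-probability of visiting $i$. Each of the $m-2$ substitutions multiplies the odds by at most $\gamma$, and the product of the factors tends to $\Gamma$. So $\odds(\mu')/\odds(\mu)\to\gamma$. One of $\mu,\mu'$ is $\mu^\theta$, so both have limits in $(0,1)$.

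Every limit point of $(b,c,d,\chi,\chi',\mu,\mu')$ therefore satisfies \eqref{eq:split}, \eqref{eq:local}, and $\odds(\mu')=\gamma\odds(\mu)$. By the last paragraph of Appendix~\ref{app:one}, it has $b=1$. Thus $b\to1$, and $|\chi^\theta_i-\mu^\theta|\leq1-b\to0$.

It follows that the payoffs still tend to $V_m$ if every $\Pi^n$ is started in the transient state $j$. Applying what we have just proved to that sequence gives the claim under $\PP^\theta_j$. \qed

\subsection{Proof of Theorem~\ref{thm:indecision}}

For (ii), choose a transient state $j\neq i$. By Lemma~\ref{lem:forget},
\[
\pi^\theta(s)f^n(i,s)(\{1,m\})\leq\PP^\theta_i(j\text{ is never visited})\to0.
\]
The same lemma gives $g^n(\{1,m\})\to0$.

For (i), we adapt the flow-balance argument of \citet{HC}. The expected number of moves from a transient state $i$ to $j$ on signal $s$ is $N^\theta_i\pi^\theta(s)f^n(i,s)(j)$. Its value under $H$ is $r_i\ell(s)$ times its value under $L$.

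Fix $2\leq k\leq m-2$. Let $C^\theta_+$ be the expected number of moves from $\{2,\dots,k\}$ to $\{k+1,\dots,m-1\}$, and $C^\theta_-$ the expected number in the opposite direction. Such moves alternate, so $|C^\theta_+-C^\theta_-|\leq1$. Both numbers tend to infinity, because by Lemma~\ref{lem:forget} any fixed number of round trips between $k$ and $k+1$ occurs with probability tending to one. Also $C^H_+\leq r_k\bar\ell\,C^L_+$ and $C^H_-\geq r_{k+1}\underline\ell\,C^L_-$. Hence
\begin{equation}\label{eq:gap}
\frac{r_{k+1}}{r_k}\leq\gamma\,\frac{C^H_-}{C^H_+}\,\frac{C^L_+}{C^L_-}=\gamma+o(1).
\end{equation}

Let $E_j=\{\tau>0,\ m_\tau=j\}$, and on $\{\tau>0\}$ let $R=r_{m_{\tau-1}}\ell(s_{\tau-1})$. A move into an absorbing state happens at most once, so its expected number is its probability. Therefore
\[
X:=\frac{\PP^H(E_m)}{\PP^L(E_m)}=\EE^L[R\mid E_m]\leq r_{m-1}\bar\ell,\qquad
Y:=\frac{\PP^L(E_1)}{\PP^H(E_1)}=\EE^H[R^{-1}\mid E_1]\leq\frac1{r_2\underline\ell}.
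\]
Since $g^n(\{1,m\})\to0$, we have $XY\to\Gamma$. On the other hand, \eqref{eq:gap} gives $XY\leq\gamma\,r_{m-1}/r_2\leq\Gamma+o(1)$. All these bounds are thus asymptotically tight:
\[
r_{k+1}/r_k\to\gamma\ \text{ for every }k,\qquad X/(r_{m-1}\bar\ell)\to1,\qquad Y\,r_2\underline\ell\to1.
\]

The variable $R/(r_{m-1}\bar\ell)$ equals $1$ on the event $\{m_{\tau-1}=m-1,\ \ell(s_{\tau-1})=\bar\ell\}$. Elsewhere, for large $n$, it is at most a constant less than $1$. Its $\PP^L$-mean given $E_m$ tends to $1$, so the $\PP^L$-probability of this event given $E_m$ does too. The corresponding $\PP^H$-probability is $r_{m-1}\bar\ell/X\geq1$ times as large. The same argument applies to $r_2\underline\ell/R$ on $E_1$, with $H$ and $L$ exchanged. Finally, $\PP^\theta(\tau=0\mid m_\tau=j)\to0$ for $j\in\{1,m\}$, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:polar}}

For $k=1,2$, let $\tau_k$ be the absorption time of copy $k$, and let $Z_k=\mathbf 1\{\text{copy $k$ ends in }m\}-\mu^\theta$. Then
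\[
\lambda^\theta(\Pi^n)=\EE^\theta(Z_1-Z_2)^2=2\mu^\theta(1-\mu^\theta)-2\,\EE^\theta Z_1Z_2.
\]
On $\{\tau_1<\tau_2\}$, the joint history up to time $\tau_1$ determines $Z_1$ and the transient state $i$ then occupied by copy $2$. Later signals and randomizations are independent of that history, so the conditional mean of $Z_2$ is $\chi^\theta_i-\mu^\theta$. The case $\tau_2<\tau_1$ is symmetric, and $|Z_k|\leq1$. Hence
\[
|\EE^\theta Z_1Z_2|\leq\max_{1<i<m}|\chi^\theta_i-\mu^\theta|+\PP^\theta(\tau_1=\tau_2).
\]
The first term vanishes by Lemma~\ref{lem:forget}. For the second, let $\eta_n$ be the maximum of $f^n(i,s)(\{1,m\})$ over transient $i$ and all $s$. Given the past and the current signal, the copies move independently, so $\PP^\theta(\tau_1=\tau_2=t)\leq\eta_n\PP^\theta(\tau_1=t)$ for $t\geq1$. Summing over $t$ and using Theorem~\ref{thm:indecision}(ii),
\[
\PP^\theta(\tau_1=\tau_2)\leq g^n(\{1,m\})+\eta_n\to0.
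\]
Since $\mu^\theta\to\mu^\theta_*\in(0,1)$, the theorem follows. \qed

\end{document}
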